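# Truth, Convention, and Differential Laws: The Degree of a Law Is Invariantly Learnable Exactly Up to Order Two

Claude

*Autonomous unpublished manuscript*

**Abstract**

A quantity varies analytically over all of time, obeys an unknown autonomous algebraic differential equation of order at most $n$, and is observed within error bounds over bounded intervals. The task is to converge to the least degree of such an equation, by a method that is a function of the information so far received. That can be done for every $n$. We prove that it can be done independently of the units and zero points of measurement if and only if $n\le 2$. From order three on, every convergent method draws arbitrarily many incompatible conclusions from a single body of data when the zero points of the clock and the scale are moved. From order four on, it is enough to reset the clock. For $n\ge 3$ the problem has simplicity concepts in the sense of Kelly, Genin, and Lin, but none of them is preserved by all changes of zero point.

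Key words: simplicity, Ockham's razor, objectivity, convention, learning in the limit, differential equations, topology, grue.

## 1 Introduction

A scientist who seeks the law behind her measurements wants to find the true one. She also wants her verdict to be the same whether time is counted from noon or from midnight, and whether length is recorded in feet or in meters. That suggests two questions.

I. Can a method converge to the truth about a law without favoring any system of units and zero points?

II. Can empirical simplicity be defined without favoring one?

In the textbook example, both answers are affirmative. The degree of a polynomial is independent of units and zero points, and the rule that selects the least degree compatible with the data converges to the true degree. Kelly, Genin, and Lin (2014) generalize that example into a topological theory of simplicity. They argue that Ockham's razor provides the most direct route to the truth, and they propose that their treatment of polynomials be carried over to differential equations. They also ask whether simplicity is objective. They observe that it can break the symmetries of a problem, but their example involves the finest possible question and permutations contrived in the manner of Goodman (1955). One might hope that nothing of the kind happens with ordinary questions and ordinary symmetries.

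Later work characterizes the problems solvable in the limit (Baltag et al., 2016; Genin and Kelly, 2019) and extends the characterization to statistics (Genin and Kelly, 2017). It does not say when a solution can respect the symmetries of the problem. A separate literature shows that one differential equation can have solutions approximating every continuous function (Rubel, 1981; Boshernitzan, 1986; Couturier and Jacquet, 2016; Bournez and Pouly, 2020). That makes some equations untestable, but it does not prevent convergence to the truth, as we will see.

This paper answers question (I) completely for the degree of an algebraic differential equation. Convergence is possible at every order. Convergence that is independent of convention is possible through order two, which is the order of an autonomous Newtonian law with one degree of freedom, and is impossible from order three on. The negative half applies to every method, whatever its rationale. It also yields a negative answer to question (II) from order three on.

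The result bears on an old dispute. Goodman's predicate "grue" mentions a particular time, and Carnap (1947) responded by distinguishing such positional properties from the qualitative ones that induction may project. For laws of order four, *every* convergent method is positional: its conclusions depend on which moment is called zero.

The plan is as follows. Sections 2 and 3 define the problem and state the main result. Section 4 solves the problem with the help of a convention. Section 5 removes the convention through order two. Section 6 constructs worlds of order three that contain displaced approximations of one another. Sections 7 and 8 use those worlds to obtain the impossibility results for methods and for simplicity. Proofs are collected in section 10.

Several ideas are borrowed. The learner in section 4 is the enumeration method of Kelly et al. (2014). The contrast between sections 5 and 6 resembles the contrast between locally closed and recurrent orbits in Effros (1965). The argument for order two combines the Poincaré–Bendixson argument with the reduction theorem of Seidenberg (1968). Functions with dense translates go back to Birkhoff (1929). The system in section 6 imitates the standard map near its anti-integrable limit (Aubry and Abramovici, 1990), and uses a sharply peaked kernel, as Boshernitzan (1986) does. The theorem of Bournez and Pouly could replace that system, but their construction has, by their estimate, more than three hundred variables, so it would not locate the threshold.

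## 2 Differential Laws as Empirical Problems

Let $\mathcal C$ be the space of continuous functions $\mathbb R\to\mathbb R$, with the metrizable topology of uniform convergence on compact sets. For $n,d\ge1$, let $M_{n,d}$ be the set of real-analytic $f\in\mathcal C$ that satisfy
$$P(f,f',\dots,f^{(n)})=0$$
for some non-zero real polynomial $P$ of total degree at most $d$. Let $M_{n,0}=\varnothing$. The *worlds* of order at most $n$ are the elements of
$$W_n=\bigcup_d M_{n,d}.$$
Hidden variables are allowed for. If an analytic $f$ belongs to a field of meromorphic functions that is closed under differentiation and has transcendence degree at most $n$ over $\mathbb R$, then $f\in W_n$.

A *box* is a proposition stating that $f$ stays within a given open interval throughout a given compact interval of time, all endpoints being rational. An *information state* is a non-empty, finite conjunction of boxes, regarded as a subset of $W_n$. The set $\mathcal I$ of information states is a countable basis for the topology that $W_n$ inherits from $\mathcal C$.

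A *question* is a countable partition of $W_n$ into *answers*. The *degree question* $\mathcal Q_n$ has as its answers the non-empty sets $M_{n,d}\setminus M_{n,d-1}$. Our subject is the problem
$$\mathfrak P_n=(W_n,\mathcal I,\mathcal Q_n).$$

We follow Kelly et al. (2014) in the remaining definitions. A *method* $\lambda$ maps information states to non-empty unions of answers. State $E$ *locks* $\lambda$ in world $f\in E$ iff $\lambda(F)$ is the answer true in $f$ whenever $F\in\mathcal I$ and $f\in F\subseteq E$. A method is a *solution* iff it has a locking state in every world. A proposition is *locally closed* iff it is a difference of two open propositions.

## 3 Convention and Objectivity

A *change of convention* is a map $\gamma$ of the form
$$(\gamma f)(t)=\alpha f(ct+r)+\beta,\qquad \alpha,c>0.$$
It changes the units and zero points of the clock and of the measuring scale. These maps form a group $G$ of homeomorphisms of $\mathcal C$. Each of them preserves every $M_{n,d}$, since it amounts to an affine substitution in $P$. So the true answer to $\mathcal Q_n$ never depends on convention. Call a proposition *invariant* iff every $\gamma\in G$ preserves it.

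Say that a method for $\mathfrak P_n$ is *objective* iff
$$\lambda(\gamma E)=\lambda(E)$$
whenever $\gamma\in G$ and both $E$ and $\gamma E$ are information states. Two scientists who share such a method and make the same observations then reach the same conclusion, however they label their axes. The main result is:

**Proposition 1.** *For every $n\ge1$, the problem $\mathfrak P_n$ has a solution. It has an objective solution iff $n\le2$.*

Two subgroups of $G$ will be of special interest:
$$(S_rf)(t)=f(t+r),\qquad (T_rf)(t)=f(t+r)-r.$$
The first resets the clock. The second resets both the clock and the scale.

## 4 Convergence with a Convention

The following criterion is familiar, apart from its last sentence.

**Proposition 2.** *Let $W\subseteq W_n$ be invariant. If $W$ is covered by countably many locally closed subsets of $W$, each of which entails an answer, then the restriction of $\mathfrak P_n$ to $W$ has a solution. If those subsets are invariant, then it has an objective solution.*

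The difficulty in applying it is that a differential equation constrains derivatives, whereas boxes do not. A small, rapid oscillation is invisible in the data, but it may change the law completely. The obvious remedy is to presume, provisionally, that derivatives are not too large. With $n$ fixed, let $B_j$ be the set of $f\in W_n$ such that, on some interval of length $1/j$ within $[-j,j]$,
$$|f^{(k)}|\le j\quad\text{for all }k\le n+1.$$
The sets $B_j$ increase with $j$ and cover $W_n$.

**Proposition 3.** *The propositions $B_j$ and $B_j\cap M_{n,d}$ are closed in $W_n$. Hence $\mathfrak P_n$ has a solution.*

The presumption $B_j$ refers to a zero point and to units, on both axes. That looks like a defect of the particular construction. The rest of the paper determines when it can be repaired.

## 5 Objective Convergence

Say that $f\in W_n$ is *steady* iff there exist an information state $U$ containing $f$ and a number $j$ such that
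$$Gf\cap U\subseteq B_j.$$
In a steady world, any redescription of the world that fits sufficiently good data also obeys a fixed bound on derivatives. The data themselves then tell one where, and at what scale, to apply the bound.

**Proposition 4.** *Let $W\subseteq W_n$ be an invariant set of steady worlds. Then $W$ has a countable partition into invariant, locally closed sets, each of which entails an answer. Hence the restriction of $\mathfrak P_n$ to $W$ has an objective solution.*

For steadiness to fail, some stretch of the world's history must oscillate very rapidly and yet, on average, imitate another stretch. The next result shows that a law of order two cannot behave that way. In the relevant case its rapid oscillation is a spiral on a surface, and the average motion along the spiral can only be linear, exponential, or a power of time. None of those imitates a function that oscillates forever.

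**Proposition 5.** *Suppose that $f\in W_2$, that $f^{(4)}$ is not identically zero, and that $\gamma_if\to f$, where $\gamma_i\in G$. Then there is an open interval on which, for infinitely many $i$, the function $(\gamma_if)^{(4)}$ has no zero.*

**Proposition 6.** *If $n\le2$, then every world in $W_n$ is steady. For arbitrary $n$, a world $f\in W_n$ is steady if $f^{(n+2)}$ vanishes identically or has finitely many zeros.*

The first statement gives the positive half of proposition 1. The second covers every world definable in an o-minimal expansion of the real field, including those given by explicit formulas in arithmetic, exponentials, and logarithms. That helps to explain why the usual examples give no sign of trouble.

## 6 Universal Worlds

Three variables suffice for imitation of any sort. Fix a large constant $K$, and put
$$m=K+x^2,\qquad \eta=m^{-7},\qquad P(x,s)=\frac{\eta}{\eta^2\cos^2\pi s+\sin^2\pi s}.$$
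Consider the analytic system
$$\dot x=m\sin\theta,\qquad \dot\theta=x\,m^6P(x,s),\qquad \dot s=m^3.\tag{$*$}$$
The variable $s$ is an internal clock. Between ticks, the angle $\theta$ is nearly frozen, and $x$ drifts up or down accordingly. At each tick, $\theta$ advances by an amount that depends sensitively on $x$. So the initial state can encode any schedule of drifts. As $|x|$ grows, the steps become both quicker and finer.

**Proposition 7.** *If $K$ is sufficiently large, then for every $C^1$ function $g$ with $|g'|\le1+|g|$, system $(*)$ has a solution, defined for all time, such that*
$$|x(t)-g(t)|\le\frac{6}{(K+x(t)^2)^2}\quad\text{for all }t.$$

We apply that to a single, carefully chosen $g$. Let $\mathrm{id}(t)=t$.

**Proposition 8.** *There is a function $g\in\mathcal C$ with the following properties, where $u\in\mathcal C$ is called* universal *iff $u(t)-g(t)\to0$ as $|t|\to\infty$.*

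1. *Given universal $u_1,\dots,u_k$ and non-empty open $O_0,\dots,O_k\subseteq\mathcal C$, there are integers $r_0=0,r_1,\dots,r_k$ such that $T_{r_i-r_j}u_j\in O_i$ whenever $0\le i\le k$, $1\le j\le k$, and $i\ne j$.*
2. *For all $n,d$, there is a universal $u$ such that $u\in W_3\setminus M_{n,d}$ and $u-\mathrm{id}\in W_4\setminus M_{n,d}$.*

In particular, each universal world has a dense orbit. But part 1 says more. The very displacement that makes one world resemble another, when reversed, makes the second resemble the first.

## 7 The Failure of Objectivity

Call a question over $W_n$ *bounded* iff each answer entails $M_{n,d}$ for some $d$. The degree question is bounded. A method that merely stabilizes on some true upper bound on the degree also solves a bounded question, namely the one defined by its limiting outputs.

**Proposition 9.** *Let $n\ge3$, and let $\lambda$ solve a bounded question over $W_n$. For every $E\in\mathcal I$ and every $k$, there are an information state $F\subseteq E$ and integers $r_1,\dots,r_k$ such that*
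$$\lambda(T_{r_1}F),\ \dots,\ \lambda(T_{r_k}F)$$
*are $k$ distinct answers, none of which is the image of another under a change of convention. If $n\ge4$, the same holds with $S$ in place of $T$.*

That completes proposition 1. Whatever has been seen so far, further observations are possible on which $k$ scientists, sharing one method and one body of data, infer $k$ different degrees because their zero points differ. Caution is no remedy, since methods are free to suspend judgment for as long as convergence permits.

The proof uses little about methods or information. It applies to a method that returns a probability distribution over answers and converges to certainty in the truth, and then each of the $k$ scientists is as nearly certain of her own answer as one likes. It also applies to the weaker information of Kelly et al. (2014, section 7), which says only that the graph of $f$ meets finitely many rectangles.

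The proof does use the stipulation that a method is a function of the information state. A scientist could instead anchor her coordinates to whichever measurement happened to reach her first. But then her conclusion depends on something other than the content of her evidence, and that dependence is what the proposition shows to be unavoidable.

## 8 Simplicity and Convention

According to Kelly et al. (2014), a *simplicity concept* for a problem is a countable partition $\mathcal S$ of the worlds such that:

(s1) each cell is locally closed;

(s2) a cell that meets the closure of a cell is included in that closure;

(s3) within each cell, every answer is relatively open.

Cell $C$ is at least as simple as cell $D$ iff $C\subseteq\mathsf{cl}(D)$. Their strongest optimality results for Ockham's razor assume *open upward sets*: for each cell, the union of the cells at least as complex is open.

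**Proposition 10.** *Let $n\ge3$.*

1. *$\mathfrak P_n$ has a simplicity concept that is ordered like the natural numbers and has open upward sets.*
2. *No countable partition satisfying (s1) and (s3) for $\mathfrak P_n$ is mapped to itself by every $T_r$, $r\in\mathbb R$, even if cells may be permuted. If $n\ge4$, the same holds for the maps $S_r$.*

So the strategic justification of Ockham's razor does extend to these differential laws, but only relative to a simplicity concept that some change of zero point alters. No further structural principle can single out one concept as correct, for a concept so singled out would be preserved by every symmetry of the problem. Nor would a different definition of simplicity help, if it is to guide a convergent method, because proposition 9 does not mention simplicity at all.

## 9 Conclusion and Projects

For the degree of a differential law, convergence to the truth is compatible with indifference to units and zero points exactly when the order is at most two. Beyond that order the truth can still be found, but every method that finds it makes use of a convention.

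Three matters remain unsettled. For $n\le2$, proposition 4 provides an invariant partition satisfying (s1) and (s3), and we do not know whether (s2) can be added. For $n=3$, we do not know whether a solution can be indifferent to the clock's zero point alone. Finally, it would be useful to have a version of the threshold for noisy data, in which the sampling design may itself supply a frame of reference.

## 10 Proofs

*Proof of proposition 1.* Combine propositions 3, 4, 6, and 9. □

*Proof of proposition 2.* Let $C_0,C_1,\dots$ be the cover, and work in $W$. The sets $N_i=W\setminus\mathsf{cl}(C_i)$ and $A_i=C_i\cup N_i$ are open. Say that $E$ *activates* $i$ iff $E\subseteq A_i$ and $E\cap C_i\ne\varnothing$. Let $\lambda(E)$ be the answer entailed by $C_i$, for the least $i$ activated by $E$, and let $\lambda(E)=W$ if there is none.

Given $f$, let $i$ be least such that $f\in C_i$. For each $j<i$, either $f\notin A_j$ or $f\in N_j$. Choose a state containing $f$ that entails $A_i$ and each such $N_j$. That state locks $\lambda$ in $f$. If the $C_i$ are invariant, so are the $A_i$, and then $E$ and $\gamma E$ activate the same indices. □

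*Proof of proposition 3.* Let $f_i\to f$ in $W_n$, with $f_i\in B_j$. Pass to a subsequence along which the witnessing intervals converge to an interval $I$. By the Arzelà–Ascoli theorem, $f_i\to f$ in $C^n$ on compact subsets of the interior of $I$, and $f^{(n)}$ is $j$-Lipschitz there. So $f\in B_j$.

Suppose also that $f_i\in M_{n,d}$, as witnessed by polynomials $P_i$ whose coefficient vectors have norm one. A subsequence converges to a non-zero $P$. Then $f$ satisfies the equation $P=0$ on $I$, and hence everywhere, by analyticity.

The sets $B_j\cap(M_{n,d}\setminus M_{n,d-1})$ are therefore locally closed. Apply proposition 2. □

*Proof of proposition 4.* For $U\in\mathcal I$ and $j\ge1$, let
$$Y=\{f\in W_n:\ \varnothing\ne Gf\cap U\subseteq B_j\}=GU\cap\bigcap_{\gamma\in G}\gamma^{-1}\big(B_j\cup(W_n\setminus U)\big).$$
This set is invariant and locally closed, and the countably many such sets cover $W$.

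Moreover, $Y\cap M_{n,d}$ is closed in $Y$. For let $f_i\to f$ in $Y$, with $f_i\in M_{n,d}$, and choose $\gamma$ with $\gamma f\in U$. Eventually $\gamma f_i\in U$, so $\gamma f_i\in B_j\cap M_{n,d}$. By proposition 3, $\gamma f\in M_{n,d}$, so $f\in M_{n,d}$.

Thus the sets $W\cap Y\cap(M_{n,d}\setminus M_{n,d-1})$ form a countable, invariant, locally closed cover $C_0,C_1,\dots$ of $W$. Each difference $C_i\setminus\bigcup_{j<i}C_j$ is a union of atoms of the finite Boolean algebra generated by the invariant open sets $A_j,N_j$ ($j\le i$) of the proof of proposition 2. Those atoms are invariant and locally closed, so they provide the partition. Apply proposition 2. □

The next proof uses two classical results. The first is resolution of singularities for surfaces and for curves on surfaces (Hironaka, 1964). The second is Seidenberg's theorem (Seidenberg, 1968; Brunella, 2015, chapter 1). Write a non-zero rational vector field on a smooth projective surface locally as $V=hV_0$, where $h$ is a rational function and $V_0$ is regular with isolated zeros. Then finitely many point blow-ups ensure that the linear part of $V_0$ at each of its zeros has a non-zero eigenvalue, and that this remains so after any further point blow-ups. Over $\mathbb R$, one blows up conjugate points together.

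*Proof of proposition 5.* Write $f_i=\gamma_if=\alpha_i\,f\circ\tau_i+\beta_i$, where $\tau_i$ is affine and increasing. Suppose that the conclusion fails. Then each open interval contains a zero of $f_i^{(4)}$ for all large $i$. By subdivision, the number of such zeros in each interval tends to infinity.

The zeros of $f^{(4)}$ are discrete, so the intervals $\tau_i([0,1])$ do not remain bounded. After passing to a subsequence and, if necessary, replacing $t$ by $1-t$, we may assume that $\tau_i(1)\to+\infty$. Hence $f^{(4)}$ has arbitrarily large zeros.

Also, $f$ is not periodic. Otherwise the image under $\tau_i$ of each interval would eventually cover a period. The limit $f$ would then have the same oscillation on all intervals, and so would be constant.

*Step 1: the phase surface.* The field $\mathbb R(f,f',\dots)$ is finitely generated and has transcendence degree one or two, as one sees by differentiating a minimal equation for $f$. If the degree is one, adjoin $t$. That raises the degree, because a non-zero algebraic function of $t$ has only finitely many zeros. So in either case we have a finitely generated differential field $\mathbb F\ni f$ of transcendence degree two.

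Let $X$ be a smooth projective real surface with function field $\mathbb F$, on which $f$ defines a morphism $y:X\to\mathbb P^1$. Differentiation defines a rational vector field $V$ on $X$. The elements of $\mathbb F$ are meromorphic functions of $t$, so they define an analytic curve $\Gamma:\mathbb R\to X(\mathbb R)$. We have $y\circ\Gamma=f$, and $\Gamma'=V(\Gamma)$ wherever $V$ is regular. No arc of $\Gamma$ lies in an algebraic curve.

Let $Z$ be the union of the zero and polar curves of $V$ and of the function $V^4y$. Choose a finite set $\Lambda\subset\mathbb R$ such that the following hold over each component $J$ of $\mathbb R\setminus\Lambda$.

* The map $y$ has no real critical point, so $X(\mathbb R)\cap y^{-1}(J)$ is a finite union of annuli $J\times S^1$.
* The local fields $V_0$ have no real zero.
* The real points of $Z$ form finitely many disjoint smooth arcs, each mapped diffeomorphically onto $J$. Call these *sections*.
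* Along each section, $V$ has a pole throughout, or vanishes throughout, or is tangent throughout, or is regular and transverse throughout.

The curve $\Gamma$ cannot meet a section of the first kind, since its velocity is finite. By uniqueness of solutions, it cannot meet one of the second or third kind. So each zero of $f^{(4)}$ at which $f\notin\Lambda$ is a crossing of a transverse section. Uniqueness also implies that $\Gamma$ has no self-intersection over $J$, since $f$ is not periodic.

*Step 2: passages and turns.* A *passage* is the restriction of $\Gamma$ to a component of $\{t:f(t)\notin\Lambda\}$. It lies in one annulus. Fix a transverse section $\sigma$. A *turn* is an arc of a passage between consecutive crossings of $\sigma$.

All crossings of $\sigma$ have the same direction, so a turn runs from one side to the other of the strip obtained by cutting the annulus along $\sigma$. Hence it meets every other section in that annulus. Those sections must then be transverse, and the turn crosses each exactly once. Together with the segment of $\sigma$ joining its endpoints, a turn forms a Jordan curve separating the ends of the annulus. Within the annulus, $\Gamma$ can cross that curve only along the segment, and only in one direction. So, as in the Poincaré–Bendixson theorem, the levels $y$ at which a passage crosses $\sigma$ form a strictly monotone sequence.

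We claim that the passages of finite duration cross $\sigma$ a bounded number of times. Suppose that one of them crosses $k\ge2$ times. That number is finite, by analyticity, and the passage runs from one end of the annulus to the other. It divides $\sigma$ into $k+1$ segments. Compactify the annulus to a sphere by adding a point at each end. Each segment, together with an arc of the passage, forms a Jordan curve, so any other passage crosses that segment at most once. That proves the claim. There are finitely many sections, so passages of finite duration contain boundedly many zeros of $f^{(4)}$.

*Step 3: $f$ is eventually monotone.* Choose $|\Lambda|+1$ non-degenerate compact intervals in $[1,\infty)$ with disjoint images under $f$. For large $i$ their images under $f_i$ are disjoint too. So for one of them, say $I$, the interval $\tau_i(I)$ lies in a single passage. For large $i$, it contains too many zeros for that passage to have finite duration. Since $\tau_i(1)\to+\infty$, there is a passage that includes all sufficiently large times. It lies in an annulus $\mathcal A$ and crosses some section $\sigma$ infinitely often. By step 2, $V$ is regular and non-zero on $\mathcal A$, and each turn contains boundedly many zeros of $f^{(4)}$.

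It follows that the crossing times of $\sigma$, pulled back by $\tau_i$, become dense in $[1,\infty)$. The values of $f_i$ at those times are monotone. So the limit $f$ is monotone on $[1,\infty)$, and strictly so, by analyticity. Let $y^*=\lim_{t\to\infty}f(t)$. Put $\rho=|y-y^*|$ if $y^*$ is finite, and $\rho=1/|y|$ otherwise. Write $\rho(t)$ for $\rho(\Gamma(t))$.

*Step 4: short turns.* Let $\epsilon=1$ if $y^*$ is finite, and $\epsilon=-1$ otherwise. For large $i$ there is a constant $\kappa_i$ such that, for $t\ge1$,
$$\left(\frac{\rho(\tau_i(t))}{\rho(\tau_i(2))}\right)^{\epsilon}=1+\kappa_i\big(f_i(t)-f_i(2)\big).$$
The left side is positive at $t=1$ and $t=3$, so the $\kappa_i$ are bounded. Along a subsequence, the right side converges locally uniformly to
$$\ell(t)=1+\kappa\big(f(t)-f(2)\big).$$
Choose a compact interval $I_0\subset(1,3)$ about $2$ on which $\ell>0$. Call the turns within $\tau_i(I_0)$ *short*. Their durations, divided by the slope of $\tau_i$, tend uniformly to zero. So, uniformly over short turns, $\rho\to0$ and $\max\rho/\min\rho\to1$ as $i\to\infty$.

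*Step 5: the field near the limiting level.* Let $D_0$ be the fiber of $y$ over $y^*\in\mathbb P^1$. Blow up until the conclusion of Seidenberg's theorem holds and there is a normal crossing curve $D$, with real branches at real points, that includes $D_0$, $Z$, and the zero and polar curves of $Vy$. Shrink $\mathcal A$ to the component of $\{0<\rho<\delta\}$ in which $\Gamma$ eventually lies. For small $\delta$, the blow-ups do not affect it.

Each real point $e$ of $D_0$ has analytic coordinates $(u,v)$ in which $D$ is $\{v=0\}$ or $\{uv=0\}$, and
$$\rho=|u|^a|v|^b,\qquad a\ge0,\ b\ge1.$$
In those coordinates $V=hV_0$, where $h$ is a Laurent monomial in the equations of $D$, and $Vy$ is such a monomial times a unit. The components of the complement of $D_0$ in a small coordinate square are *half-squares* if $a=0$, and *quadrants* if $a>0$. Consider a component that lies in $\mathcal A$.

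First, $\psi=V_0\rho/\rho$ is analytic near $e$ and vanishes on $D_0$. To see this, take a generic point on a side of the component that lies in $D_0$. Near that point $V_0\ne0$, the section $\sigma$ is absent, and we may use new coordinates centered there in which $\rho=v^b$. The ray $\{u=0,\ v>0\}$ runs into the end of $\mathcal A$, so every sufficiently late turn meets it. A short turn meets it at some $(0,v_i)$ with $v_i\to0$. The turn then follows the orbit of $V_0$ until it leaves a fixed neighborhood, with $v=(1+o(1))v_i$ throughout. Hence $\{v=0\}$ is invariant, and the variational equation shows that $V_0v/v$ vanishes along it. The assertion follows by analyticity.

Second, put
$$R=\partial_u\quad\text{if }a=0,\qquad R=u\partial_u-\tfrac ab\,v\partial_v\quad\text{if }a>0.$$
The smooth fields tangent to $D_0$ and to the level curves of $\rho$ are exactly the smooth multiples of $R$. So
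$$V_0=A\,R+\tfrac{\psi}{b}\,v\partial_v$$
for some analytic $A$. We claim that $A(e)\ne0$. Suppose otherwise. If $a>0$, the linear part of $V_0$ at $e$ vanishes, contrary to Seidenberg's theorem. If $a=0$, that theorem requires $\partial_uA(e)\ne0$. Now $h$ has constant sign on the half-square, because $V$ is regular and non-zero on $\mathcal A$. So for small $u_0>0$, the field $V$ crosses the rays $u=u_0$ and $u=-u_0$ in opposite directions near $v=0$. But those rays avoid $\sigma$, and a late turn, closed up along $\sigma$, has the same intersection number $\pm1$ with both. That proves the claim.

*Step 6: averaging.* Glue the local fields $b^{-1}v\partial_v$ by a partition of unity. The result is a smooth field $H$ near the real points of $D_0$, tangent to $D$, with $H\rho=\rho$. Put
$$V^\flat=V-\frac{V\rho}{\rho}\,H.$$
This field is tangent to the level circles of $\mathcal A$. By step 5, it has the local form $V^\flat=hUR$, with $U$ smooth and $U(e)=A(e)\neq0$. Cover the end of $\mathcal A$ by finitely many half-squares and quadrants on which $U$ is bounded away from zero, and decrease $\delta$ accordingly.

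Since $H$ is tangent to $D$, the quotients $Hh/h$ and $H(Vy)/Vy$ are bounded. The bracket $[H,R]$ is tangent to $D_0$ and annihilates $\log\rho$, so it is a smooth multiple of $R$. Hence $[H,V^\flat]$ is a bounded multiple of $V^\flat$.

Let $\vartheta$ be an angular coordinate on $\mathcal A$ that is constant along the orbits of $H$. It is constant on $\sigma$, because $\sigma\subseteq D$. We have $V\vartheta=V^\flat\vartheta\ne0$ and $H(V\vartheta)=[H,V^\flat]\vartheta$. Therefore, changing $\rho$ by a factor $1+o(1)$, with $\vartheta$ fixed, changes both $V\vartheta$ and $Vy$ by factors $1+o(1)$. Since $f$ is monotone, the duration $\Delta t$ and the change of level $\Delta y$ in a short turn satisfy
$$\Delta t=(1+o(1))\oint\frac{d\vartheta}{|V^\flat\vartheta|},\qquad |\Delta y|=(1+o(1))\oint\frac{|Vy|\,d\vartheta}{|V^\flat\vartheta|},$$
where the integrals are taken over the level circle on which the turn starts.

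On a level circle, $d\vartheta/V^\flat\vartheta=du/V^\flat u$. By a partition of unity, each integral is a finite sum of terms of two kinds, taken along $|u|^a|v|^b=\rho$:
$$\int\chi\,|u|^p|v|^q\,|du|\quad(a=0,\ p\ge0),\qquad\int\chi\,|u|^p|v|^q\,\frac{|du|}{|u|}\quad(a>0).$$
Here $\chi$ is continuous, non-negative, compactly supported, and positive at the origin. A term of the first kind is asymptotic to a positive multiple of $\rho^{q/b}$. In a term of the second kind, substitute $|v|=(\rho/|u|^a)^{1/b}$. If $p/a>q/b$, dominated convergence again gives a positive multiple of $\rho^{q/b}$. If $p/a<q/b$, interchange $u$ and $v$. If $p/a=q/b$, the term is asymptotic to a positive multiple of $\rho^{q/b}|\log\rho|$. Thus there are constants $c>0$, $\nu$, and $k$ such that, uniformly over short turns,
$$|\Delta y|/\Delta t=(1+o(1))\,c\,\rho^{\nu}|\log\rho|^{k}.$$

*Step 7: conclusion.* By step 4, the average slope of $f_i$ over a pulled-back short turn starting at $t\in I_0$ is $(1+o(1))\,C_i\,\ell(t)^{\epsilon\nu}$, where $C_i$ does not depend on the turn. Summing over all these turns shows that $C_i$ tends to a finite, non-zero limit $C$. Summing over the turns in a subinterval then shows that
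$$f'=C\,\ell^{\,\epsilon\nu}\quad\text{on }I_0.$$
If $\kappa=0$, then $f$ is affine, contrary to hypothesis. Otherwise $(\ell/\ell')'=1-\epsilon\nu$ on $I_0$. By analyticity, $\ell=L\ell'$ on all of $\mathbb R$, for some non-zero affine function $L$. So for large $t$, the function $\ell$ is a constant multiple of an exponential or of a power of $t-t_0$. Then $f^{(4)}$ either vanishes identically or has no large zeros. Both alternatives have been excluded. □

*Proof of proposition 6.* We use an elementary bound. Suppose that $|\varphi|\le M$ on a compact interval $I$, on which $\varphi^{(k)}$ is monotone. By the mean value theorem for divided differences, each third of $I$ contains, for each $j\le k$, a point at which $|\varphi^{(j)}|$ is bounded in terms of $M$, $k$, and $|I|$. Monotonicity bounds $\varphi^{(k)}$ on the middle third, and integration then bounds the lower derivatives there.

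If $f$ is not steady, there are $\gamma_j\in G$ with $\gamma_jf\to f$ and $\gamma_jf\notin B_j$. If $n\le2$, then there is a compact interval on which $(\gamma_jf)'''$ is monotone for infinitely many $j$. That is trivial when $f^{(4)}=0$, and follows from proposition 5 otherwise. By the elementary bound, those $\gamma_jf$ all belong to one $B_{j_0}$, which is a contradiction.

Under the second hypothesis, the case $f^{(n+2)}=0$ is again trivial. If $f^{(n+2)}$ has $N$ zeros, then one of any $N+1$ disjoint intervals is free of zeros of $(\gamma_jf)^{(n+2)}$ for infinitely many $j$. Argue as before, with $k=n+1$. □

For proposition 7, take $s$ as the independent variable. System $(*)$ becomes
$$\frac{dx}{ds}=m^{-2}\sin\theta,\qquad\frac{d\theta}{ds}=b(x,s):=x\,m^3P(x,s),\qquad\frac{dt}{ds}=m^{-3}.$$
Its solutions exist for all $s$. A *step* takes $s$ from one half-integer to the next. Let $J_+=[\frac12,1]$ and $J_-=[-1,-\frac12]$. A *good curve* of sign $\pm$ is a $C^1$ family of states $(x(\theta),\theta,t(\theta))$, with $\theta$ ranging over a translate of $J_\pm$ by a multiple of $2\pi$, such that
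$$0\le m^2\,\frac{dx}{d\theta}\le1,\qquad m^3\left|\frac{dt}{d\theta}\right|\le1.$$
Constants implicit in $O(\cdot)$ are independent of $K$ and of the state.

**Lemma 1.** *Let $K$ be sufficiently large.*

1. *If a step takes $\theta$ from $\theta_0$ to $\theta_1$, then the integral of $\sin\theta\,ds$ over the step is $\frac12(\sin\theta_0+\sin\theta_1)+O(1/K)$.*
2. *The image of a good curve under a step includes a good curve of each sign.*

*Proof of lemma 1.* By periodicity, let $s$ run from $-\frac12$ to $\frac12$. Fix a solution with initial value $x_0$, and put $\mu=m(x_0)\ge K$. Since $|dm/dx|\le2m^{1/2}$, throughout the step
$$x=x_0+O(\mu^{-2}),\qquad m=\mu+O(\mu^{-3/2}).$$
The first two derivatives of $\log P$ with respect to $\log\eta$ are bounded. So $\partial_x\log P=O(m^{-1/2})$ and $\partial_x^2\log P=O(m^{-1})$. Writing $P_0(s)=P(x_0,s)$, we obtain, in the above range of $x$,
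$$b=O(\mu^{7/2})P_0,\qquad\partial_xb=O(\mu^3)P_0,\qquad\partial_x^2b=O(\mu^{5/2})P_0.$$
For each fixed $x$, the integral of $P$ over the step is $1$. Put $w=\mu^{-2}$. Since $P_0(s)\le\mu^{-7}/(4s^2)$, the integral of $P_0$ over $w\le|s|\le\frac12$ is $O(\mu^{-5})$. So $\theta$ changes by $O(\mu^{-3/2})$ on each of $[-\frac12,-w]$ and $[w,\frac12]$. That proves part 1.

For part 2, let the fixed solution start on a good curve, and differentiate along that curve with respect to $\theta_0$. Treating $\mu$ as a constant, put $\xi=\mu^2\,\partial x/\partial\theta_0$ and $\zeta=\partial\theta/\partial\theta_0$. Initially $0\le\xi\le1$ and $\zeta=1$. The variational equations are
$$\xi'=\big(\cos\theta+O(\mu^{-2})\big)\zeta+O(\mu^{-2})\,\xi,\qquad\zeta'=q\,\xi,$$
where $q(s)=\mu^{-2}\partial_xb(x(s),s)$. The integral of $|q|$ is $O(\mu)$ over the step, and $O(\mu^{-4})$ over $|s|\ge w$. For fixed $x$ the integral of $b$ is $xm^3$. So the bound on $\partial_x^2b$ gives
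$$\int_{-w}^{w}q\,ds=Q+O(1),\qquad\text{where }Q=\mu^{-2}\,\frac{d(xm^3)}{dx}(x_0)=\mu+6x_0^2\in[\mu,7\mu].$$

On $[-\frac12,-w]$, Gronwall's inequality gives $\xi,\zeta=O(1)$. Hence $\zeta=1+O(\mu^{-4})$ and
$$\xi_*:=\xi(-w)=\xi(-\tfrac12)+\tfrac12\cos\theta_0+O(1/\mu)\in[\tfrac14,2].$$

On $[-w,w]$, apply Gronwall's inequality to the pair $(\xi,\zeta/\mu)$. The norm of its coefficient matrix has integral $O(1)$, so $\xi=O(1)$ and $\zeta=O(\mu)$. Hence $\xi=\xi_*+O(1/\mu)$ there, and $\zeta(w)=\xi_*Q+O(1)$.

On $[w,\frac12]$, Gronwall's inequality gives $\xi,\zeta=O(\mu)$. Hence
$$\zeta(\tfrac12)=\xi_*Q+O(1)\ge\mu/5,\qquad\xi(\tfrac12)=\tfrac12\zeta(\tfrac12)\cos\theta_1+O(1).$$

Finally, $|\partial t/\partial\theta_0|$ is initially at most $\mu^{-3}$, and the derivative of $\partial t/\partial\theta_0$ with respect to $s$ is $O(\mu^{-11/2})\xi$. So it remains $O(\mu^{-3})$.

The image curve can therefore be parametrized by $\theta_1$, which ranges over an interval of length at least $K/10$. Along it,
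$$m^2\frac{dx}{d\theta_1}=\tfrac12\cos\theta_1+O(1/K),\qquad m^3\frac{dt}{d\theta_1}=O(1/K).$$
For large $K$, the interval includes translates of both $J_+$ and $J_-$ by multiples of $2\pi$, and the corresponding subcurves are good. □

*Proof of proposition 7.* Define the normalized error $e=m(x)^2\,(x-g(t))$. Where $|e|\le10$, we have $|g'(t)|\le2+|x|=O(m^{1/2})$, so
$$\partial_xe=m^2+O(m^{-1/2}),\qquad\partial_te=O(m^{5/2}).$$
In that region, for large $K$, solutions satisfy $de/ds=\sin\theta+O(K^{-1/2})$, so that $|de/ds|\le1.1$. Good curves satisfy $|de/d\theta|\le2$ there.

Fix a starting time $t_0$. Let $\Gamma_0$ be the good curve on which $t=t_0$, $x=g(t_0)$, and $\theta\in J_+$. Given $\Gamma_k$, use lemma 1 to choose a good curve $\Gamma_{k+1}$ within its image. Take it of negative sign if $e>0$ at the midpoint of $\Gamma_k$, and of positive sign otherwise. By compactness, some solution passes through all the $\Gamma_k$. Let $e_k$ be its error on $\Gamma_k$, so that $e_0=0$.

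We claim that $|e_k|\le4$ for all $k$. Suppose that this holds through $k$. Then $|e|\le6$ along the solution through the next step, and $|e-e_j|\le1$ on $\Gamma_j$ for each $j\le k$. If $e_{k+1}>4$, then $e_k>2.9$, so $k\ge1$ and $e_{k-1}>1.8$. So $e$ is positive throughout $\Gamma_{k-1}$ and $\Gamma_k$, and both $\Gamma_k$ and $\Gamma_{k+1}$ have negative sign. By lemma 1,
$$e_{k+1}-e_k\le-\sin\tfrac12+O(K^{-1/2})<0,$$
which is a contradiction. The case $e_{k+1}<-4$ is symmetrical.

So $|e|\le6$ forever. Moreover $t\to\infty$ as $s\to\infty$, for otherwise $x$ would be bounded, and $dt/ds$ would be bounded away from zero. We thus have the required solution on $[t_0,\infty)$. Regard $\theta$ modulo $2\pi$ and $s$ modulo $1$. On each compact interval of time, these solutions lie in a compact set that does not depend on $t_0$. As $t_0\to-\infty$, a subsequence converges to a solution on $\mathbb R$ with the same bound. □

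*Proof of proposition 8.* Choose a countable set of compactly supported $C^1$ functions $w$ such that the functions $\mathrm{id}+w$ are dense in $\mathcal C$. List the finite tuples $(w_0,\dots,w_k)$ from that set, with $k\ge1$, so that each occurs infinitely often.

At the stage for a given tuple, choose a large integer $L$ and put $r_i=(2^i-1)L$. The differences $r_i-r_j$, for ordered pairs with $i\ne j$, are distinct non-zero multiples of $L$. On the window of radius $L/3$ about $r_i-r_j$, define
$$g(t)=t+w_i\big(t-(r_i-r_j)\big).$$
Take $L$ larger than at all earlier stages, and so large that:

* all earlier windows lie within $(-2L/3,\,2L/3)$;
* each $w_i$ is supported in $(-L/3,\,L/3)$;
* each $w_i$ and $w_i'$ is bounded in absolute value by $L/3$.

Outside all windows, put $g(t)=t$. Then $g$ is $C^1$ and $|g(t)|\ge|t|/2$ everywhere. On a window of the current stage $|g|\ge L/3$, so $|g'|\le1+|g|$ everywhere.

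For part 1, choose $w_i$ with $\mathrm{id}+w_i\in O_i$. At each stage for that tuple, $T_{r_i-r_j}g=\mathrm{id}+w_i$ on $[-L/3,L/3]$. The windows recede to infinity, where $u_j-g$ tends to zero. So $T_{r_i-r_j}u_j\to\mathrm{id}+w_i$ along those stages, and any sufficiently late one serves.

For part 2, let $x$ be provided by proposition 7. It is analytic, and it is universal because $|g|\to\infty$. The field generated over $\mathbb R$ by $x$, $\cos\theta$, $\sin\theta$, $\cos\pi s$, and $\sin\pi s$ is closed under $d/dt$ and has transcendence degree at most three. Adjoining $t$ adds at most one. So for every $N$ and every polynomial $p$ of degree at most $N$, the function
$$u=x+\frac{p(x)}{(1+x^2)^{N+1}}$$
is universal, belongs to $W_3$, and satisfies $u-\mathrm{id}\in W_4$.

Let $z$ be a differential indeterminate. The monomials of degree at most $d$ in $z,\dots,z^{(n)}$ are linearly independent over the constants. So their Wronskian is a non-zero polynomial $\Omega(z,\dots,z^{(N)})$, for some $N$. It vanishes along every member of $M_{n,d}$. Fix a time $t_1$ with $\dot x(t_1)\ne0$. As $p$ varies, the vector $(u(t_1),\dots,u^{(N)}(t_1))$ ranges over all of $\mathbb R^{N+1}$. Choose $p$ so that $\Omega$ is non-zero at $t_1$ both for $u$ and for $u-\mathrm{id}$. □

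*Proof of proposition 9.* By proposition 8, choose universal worlds $u_1,\dots,u_k\in W_3$ in succession, so that $u_j$ lies outside some $M_{n,d}$ that includes the answers true in $u_1,\dots,u_{j-1}$. Since $M_{n,d}$ is invariant, no change of convention carries one of these $k$ answers to another.

Let $E_j$ lock $\lambda$ in $u_j$, and let $E_0=E$. Each $E_i$ is the intersection of $W_n$ with a non-empty open $O_i\subseteq\mathcal C$. Take integers $r_i$ as in proposition 8, and put
$$F=\bigcap_{i=0}^kT_{-r_i}E_i.$$
For $j\ge1$ and every $i$, we have $T_{r_i-r_j}u_j\in E_i$. For $i=j$, that just says that $u_j\in E_j$. So $T_{-r_j}u_j\in F$. Hence $F$ is an information state, $F\subseteq E$, and
$$u_j\in T_{r_j}F\subseteq E_j.$$
By the choice of $E_j$, the output $\lambda(T_{r_j}F)$ is the answer true in $u_j$.

For $n\ge4$, use the worlds $u_j-\mathrm{id}$ and the identity $S_r(u-\mathrm{id})=T_ru-\mathrm{id}$, applying proposition 8 to the open sets $O_i+\mathrm{id}$. □

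*Proof of proposition 10.* For part 1, fix a metric on $W_n$. Locally closed subsets of a metric space are countable unions of closed sets. So, by the proof of proposition 3, $W_n$ is covered by non-empty closed sets $F_1,F_2,\dots$, each of which entails an answer. By proposition 8, infinitely many answers are dense. Hence each $F_j$ is nowhere dense, and $W_n$ has no isolated points.

We construct closed, nowhere dense sets $X_j$, starting from $X_0=\varnothing$. Given $X_j$, put $Y=X_j\cup F_{j+1}$. For each $k$, take a maximal $1/k$-separated subset of $X_j$, and move each of its points by less than $1/(4k)$ to a point outside $Y$. Let $N$ be the set of all points so obtained. Its set of accumulation points is exactly $X_j$. So $X_{j+1}=Y\cup N$ is closed, the points of $N$ are isolated in it, and it is nowhere dense.

The cells $C_{j+1}=X_{j+1}\setminus X_j$ partition $W_n$ and are locally closed. We have $\mathsf{cl}(C_{j+1})=X_{j+1}$. That gives (s2), the order type, and open upward sets. Each cell is the disjoint union of $N$ and $F_{j+1}\setminus X_j$, both of which are open in it. The first is discrete and the second entails an answer, so (s3) holds.

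For part 2, suppose that $\mathcal S$ is such a partition. Let $f\in C\in\mathcal S$. The set $\{r:T_rf\in C\}$ is the stabilizer of $C$, so it is a subgroup of $\mathbb R$ of countable index. It is also locally closed. By the Baire category theorem it has non-empty interior, so it is all of $\mathbb R$. Thus every $T_r$ preserves every cell.

A cell that contains a universal world is therefore dense and, being locally closed, open. Two dense open sets meet, so all universal worlds in $W_n$ lie in one cell $C$. Let $u$ be one of them, and let its answer be $A\subseteq M_{n,d}$. By (s3), $A\cap C$ is a non-empty open set. Choose a universal $v\in W_3\setminus M_{n,d}$. Some $T_rv$ belongs to $A\cap C$, and hence to $M_{n,d}$. That contradicts the invariance of $M_{n,d}$. For $n\ge4$ and the maps $S_r$, use the worlds $u-\mathrm{id}$ instead. □
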